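# The exact constraint qualification for resolvent splitting of generalized equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The generalized equilibrium problem involves a sum of two monotone bifunctions. We determine when it can be solved from the resolvents of the two summands. Let $C$ and $D$ be closed convex subsets of a real Hilbert space with at least two common points, and consider bifunctions on $C$ and $D$ satisfying the Blum–Oettli conditions. A method converging for every solvable problem of this class exists if and only if the cone generated by $C-D$ is a continuously embedded reflexive Banach space. The method may depend on $C$ and $D$. The criterion is the same for weak convergence, for strong convergence, and for minimizing a sum of two lower semicontinuous convex functions with these domains. In Euclidean spaces, it shows that the classical relative interior condition is necessary for the existence of any such method. The criterion does not guarantee a Lagrange multiplier in the Hilbert space. Nevertheless, it yields a strongly convergent splitting algorithm for the split generalized equilibrium problem with multiple output sets, combined with the common fixed point problem for countably many multivalued demicontractive mappings satisfying endpoint and closedness conditions.

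**Keywords:** generalized equilibrium problem, splitting method, constraint qualification, reflexive space, multiple output sets, strong convergence

**MSC 2020:** 47H05, 47J25, 46B10, 90C25

## 1 Introduction

Let $C$ and $D$ be intersecting closed convex subsets of a real Hilbert space $H$, and let $F:C\times C\to\mathbb R$ and $\phi:D\times D\to\mathbb R$ be monotone bifunctions. The generalized equilibrium problem (GEP) asks for a point

$$x^*\in C\cap D\quad\text{such that}\quad F(x^*,x)+\phi(x^*,x)\ge0\quad\forall x\in C\cap D.\tag{1}$$

We write $\mathrm{GEP}(F,\phi)$ for its solution set. The case $C=D$ appears in Blum and Oettli [1] and Cianciaruso et al. [2]. With two domains, (1) also covers the minimization of $f+g$ for convex functions $f$ on $C$ and $g$ on $D$.

Kazmi and Rizvi [3] coupled two GEPs through a linear operator. Following a model of Reich and Tuyen [4], Godwin, Mewomo, and Alakoya [5] introduced the split generalized equilibrium problem with multiple output sets (SGEPMOS). They sought a point of

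$$\Gamma:=\bigcap_{j=1}^{\infty}\mathrm{Fix}(S_j)\cap\bigcap_{i=0}^{N}A_i^{-1}\big(\mathrm{GEP}(F_i,\phi_i)\big),\tag{2}$$

where the $A_i:H\to H_i$ are bounded linear operators, $A_0$ is the identity, and the $S_j$ are multivalued demicontractive mappings.

Their method converges strongly, but each step evaluates the resolvent of the whole sum $F_i+\phi_i$. This evaluation is itself a regularized GEP, and it ignores the decomposition that distinguishes (1) from an ordinary equilibrium problem. One would prefer a *splitting method*, which uses the two resolvents separately.

The Douglas–Rachford method [6,7], Passty's ergodic method [8], and projective splitting [9,10] converge when some solution $p$ has a multiplier, that is, a vector $w\in H$ with

$$F(p,c)+\phi(p,d)\ge\langle w,c-d\rangle\quad\forall c\in C,\ d\in D.\tag{3}$$

Constraint qualifications ensure this. The classical ones are $\operatorname{ri}C\cap\operatorname{ri}D\ne\emptyset$ in finite dimensions [11] and the condition of Attouch and Brezis [12] that $\operatorname{cone}(C-D):=\bigcup_{t>0}t(C-D)$ be a closed linear subspace.

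For bifunctions with $C=D$, Moudafi [13] studied ergodic splitting schemes, and Briceño-Arias [14] proved weak convergence of the Douglas–Rachford method when $\operatorname{span}(C-C)$ is closed. Ryu, Liu, and Yin [15] examined what that method still achieves in convex optimization without multipliers. Ryu [16] proved an impossibility theorem for three operators and splittings of a restricted form.

To our knowledge, it has not been determined whether *every* splitting method needs a constraint qualification, or which one it needs. We show that the answer is the following condition.

> **(R)** $\operatorname{cone}(C-D)$ is a linear subspace of $H$, and it is a reflexive Banach space under some norm for which its inclusion in $H$ is continuous.

Our results are as follows.

1. If $C\cap D$ has at least two points, then (R) is necessary and sufficient for the existence of a splitting method that converges on all solvable problems satisfying Assumption 2.1 on these domains (Theorem 3.1). Thus "closed" in the Attouch–Brezis condition can be relaxed to "reflexive", and no further. Necessity allows arbitrary memory, averaging, and adaptive parameters.
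2. When each pair of domains satisfies (R), and the $S_j$ satisfy endpoint and closedness conditions, we solve (2) by a strongly convergent algorithm that uses separate resolvents and no operator norms (Theorem 4.2).
3. If the domains are not given in advance, no deterministic method minimizes all sums of two closed convex functions on intersecting rectangles in $\mathbb R^2$, even when it may also use values and subgradients (Theorem 5.2).
4. If $C=D$ is bounded, symmetric, and noncompact, and (R) fails, then strong convergence cannot be guaranteed even for uniquely solvable problems (Theorem 5.3).

**Remark 1.1.** The algorithm combines the separating half-spaces of [9,10], the shrinking projections of [17], and a penalization related to the variational sum [18]. Its new feature is that the multiplier is sought in the dual of the space in (R), while all resolvents remain those of $H$. The necessity proof uses a resisting oracle in the sense of [19] and a switching argument familiar from identification in the limit [20].

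Section 2 collects the tools, and Section 3 states the characterization and the algorithm. Section 4 contains their proofs. Applications and examples follow in Sections 5 and 6, and Section 7 concludes.

## 2 Preliminaries

The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence, and $\mathbb N=\{1,2,\dots\}$. We put $\Delta=\{\lambda\in[0,1]^{\mathbb N}:\sum_k\lambda_k\le1\}$.

Let $CB(H)$ be the family of nonempty closed bounded subsets of $H$, with Hausdorff metric $\mathcal H$. For $\kappa\in[0,1)$, a mapping $S:H\to CB(H)$ is *$\kappa$-demicontractive* if $\mathrm{Fix}(S)=\{p:p\in Sp\}$ is nonempty and

$$\mathcal H^2(Sx,Sp)\le\|x-p\|^2+\kappa\operatorname{dist}^2(x,Sx)\quad\forall x\in H,\ p\in\mathrm{Fix}(S).$$

**Assumption 2.1.** For a nonempty closed convex set $C$, the class $\mathcal E(C)$ consists of the bifunctions $F:C\times C\to\mathbb R$ such that, for all $x,y,z\in C$:

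- (B1) $F(x,x)=0$;
- (B2) $F(x,y)+F(y,x)\le0$;
- (B3) $\limsup_{t\downarrow0}F(x+t(z-x),y)\le F(x,y)$;
- (B4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.2.** [1,21] *Let $F\in\mathcal E(C)$.*

(i) *For $r>0$ and $x\in H$, exactly one point $a=T_r^Fx\in C$ satisfies $F(a,y)\ge\frac1r\langle x-a,y-a\rangle$ for all $y\in C$. The resolvent $T_r^F$ is nonexpansive.*

(ii) *If $x\in C$ and $F(y,x)\le0$ for all $y\in C$, then $F(x,y)\ge0$ for all $y\in C$.*

Let $\mathcal F(C)$ be the class of lower semicontinuous convex functions $f:H\to(-\infty,+\infty]$ whose effective domain is $C$. For such $f$, the bifunction $f(y)-f(x)$ belongs to $\mathcal E(C)$, is upper semicontinuous in $x$, and has resolvent $\operatorname{prox}_{rf}$.

**Definition 2.3.** A *splitting method* on $(C,D)$ is a deterministic rule of the following kind. At step $n$, it uses the earlier answers to choose $r>0$ and $x\in H$, and asks for either $T_r^Fx$ or $T_r^\phi x$. It then outputs a point $x_n\in H$, which is an arbitrary function of the first $n$ answers. The rule may depend on $C$ and $D$.

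Methods with several evaluations per iteration are included by repeating outputs.

For $p\in C\cap D$, let $C^p$ and $D^p$ be the intersections of $C$ and $D$ with the closed unit ball centered at $p$. Set

$$W_p=C^p-D^p,\qquad Y=\operatorname{span}(C-D).$$

**Lemma 2.4.** *Let $p\in C\cap D$.*

(i) *If $c\in C$, $d\in D$, and $t\ge\max\{1,\|c-p\|,\|d-p\|\}$, then $c-d\in tW_p$.*

(ii) *The space $Y$ is a Banach space with closed unit ball $W_p-W_p$, continuously embedded in $H$. All complete norms on $Y$ with continuous embedding are equivalent.*

(iii) *Let $Y$ be reflexive. If $\{c_n\}\subset C$ and $\{d_n\}\subset D$ are bounded in $H$, and $c_n-d_n\to y\in Y$ in $H$, then $w(c_n-d_n)\to w(y)$ for every $w\in Y^*$.*

**Proof.** For (i), contract $c$ and $d$ toward $p$ by the factor $1/t$.

The set $W_p-W_p$ is convex, symmetric, and weakly compact in $H$, and it spans $Y$ by (i). Its gauge is therefore a complete norm on $Y$. The closed graph theorem gives the equivalence in (ii).

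In (iii), the sequence $\{c_n-d_n\}$ is bounded in $Y$ by (i), and $y$ is its only possible weak cluster point in $Y$. □

Hence (R) says precisely that $\operatorname{cone}(C-D)=Y$ and that $Y$ is reflexive. The next lemma is the usual multiplier argument [12,22], carried out in $Y$.

**Lemma 2.5.** *Suppose that $\operatorname{cone}(C-D)=Y$, $F\in\mathcal E(C)$, $\phi\in\mathcal E(D)$, and $p\in\mathrm{GEP}(F,\phi)$. Then there is $w\in Y^*$ such that*

$$F(p,c)+\phi(p,d)\ge w(c-d)\quad\forall c\in C,\ d\in D.$$

**Proof.** For $y\in W_p$, put

$$v(y)=\min\{F(p,c)+\phi(p,d):c\in C^p,\ d\in D^p,\ c-d=y\},$$

and let $v=+\infty$ elsewhere on $Y$. By weak compactness, the minimum is attained and the sublevel sets of $v$ are weakly compact in $H$. Thus $v$ is proper, convex, and lower semicontinuous on $Y$. Also, $v(0)=0$ because $p$ is a solution.

The domain $W_p$ is absorbing in $Y$ by Lemma 2.4(i). A proper lower semicontinuous convex function on a Banach space is subdifferentiable on the algebraic interior of its domain [22]. Any $w\in\partial v(0)$ gives the desired inequality on $C^p\times D^p$. Convexity along segments starting at $(p,p)$ extends it to $C\times D$. □

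## 3 Main results

**Theorem 3.1.** *Let $C$ and $D$ be closed convex subsets of a real Hilbert space with at least two common points. The following are equivalent.*

(i) *Condition (R) holds.*

(ii) *Some splitting method converges strongly to a point of $\mathrm{GEP}(F,\phi)$ whenever $F\in\mathcal E(C)$, $\phi\in\mathcal E(D)$, and this set is nonempty.*

(iii) *Some splitting method converges weakly to a minimizer of $f+g$ whenever $f\in\mathcal F(C)$, $g\in\mathcal F(D)$, and a minimizer exists.*

If $C\cap D$ is a singleton, a method can simply output that point.

We construct the method in (ii) for the full problem (2), under the following conditions.

- (A1) For $i=0,\dots,N$, the sets $C_i,D_i$ are closed and convex in a real Hilbert space $H_i$ and satisfy (R), with associated space $Y_i$. Moreover, $F_i\in\mathcal E(C_i)$ and $\phi_i\in\mathcal E(D_i)$.
- (A2) Each $S_j:H\to CB(H)$ is $\kappa_j$-demicontractive. If $y_n\to y$ and $\operatorname{dist}(y_n,S_jy_n)\to0$, then $y\in S_jy$.
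- (A3) The set $\Gamma$ is nonempty, and $S_jp=\{p\}$ for all $p\in\Gamma$ and $j\in\mathbb N$.

Let $\{j(n)\}$ take every value in $\mathbb N$ infinitely often.

**Algorithm 3.2.**

**Step 0:** Choose $x_0\in H$. Set $\Omega_0=H\times Y_0^*\times\dots\times Y_N^*$, set $m_{i,j}=0\in H_i$ for all $i,j$, and let $n=0$.

**Step 1:** Put $j=j(n)$ and $r=1/(j+1)$. For each $i$, compute

$$c_{i,n}=(1-r)m_{i,j}+rA_ix_n,\qquad a_{i,n}=T_r^{F_i}c_{i,n},\qquad b_{i,n}=T_r^{\phi_i}a_{i,n}.$$

Replace $m_{i,j}$ by $b_{i,n}$, and define the affine function

$$\ell_{i,n}(z)=\tfrac1r\big(\langle c_{i,n}-b_{i,n},z-a_{i,n}\rangle+\|a_{i,n}-b_{i,n}\|^2\big).$$

**Step 2:** Choose $z_n\in S_jx_n$. Let $\Omega_{n+1}$ consist of the points $(x,w_0,\dots,w_N)\in\Omega_n$ satisfying

$$\ell_{i,n}(A_ix)+w_i(a_{i,n}-b_{i,n})\le0\quad(i=0,\dots,N),\tag{4}$$

$$(1-\kappa_j)\|x_n-z_n\|^2\le2\langle x_n-z_n,x_n-x\rangle.\tag{5}$$

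**Step 3:** Let $x_{n+1}$ be the first component of a minimizer over $\Omega_{n+1}$ of

$$J(x,w_0,\dots,w_N)=\|x-x_0\|^2+\sum_{i=0}^N\|w_i\|_{Y_i^*}^2.$$

Increase $n$ by one and return to Step 1.

**Remark 3.3.**

- Each iteration evaluates one resolvent of every bifunction and one mapping $S_j$. Neither the norms $\|A_i\|$ nor the bound $\sup_j\kappa_j<1$ is needed.
- Step 3 has finitely many affine constraints, although their number grows with $n$. Its Lagrangian dual is a finite-dimensional concave maximization problem. It uses the norms of the spaces $Y_i$, which depend only on the domains.

## 4 Convergence analysis

### 4.1 Sufficiency of condition (R)

Let $c\in H$, $a=T_r^Fc$, and $b=T_r^\phi a$. Adding the two resolvent inequalities and applying (B2), we obtain

$$\tfrac1r\big(\langle c-b,z-a\rangle+\|a-b\|^2\big)\le-F(z,a)-\phi(z,b)\quad\forall z\in C\cap D.\tag{6}$$

**Lemma 4.1.** *Under (A1)–(A3), Algorithm 3.2 is well defined, and $x_n\to\bar x$ for some $(\bar x,\bar w_0,\dots,\bar w_N)\in\bigcap_n\Omega_n$.*

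**Proof.** Take $p\in\Gamma$, and let $w_i$ be a multiplier at $A_ip$ given by Lemma 2.5. By (6), the point $(p,w_0,\dots,w_N)$ satisfies (4). It also satisfies (5), since

$$\|z_n-p\|^2\le\mathcal H^2(S_jx_n,\{p\})\le\|x_n-p\|^2+\kappa_j\|x_n-z_n\|^2.$$

Thus the closed convex sets $\Omega_n$ have a common point. Since $\Omega_0$ is reflexive and $J$ is continuous, convex, and coercive, $J$ has a minimizer $\zeta_n$ on $\Omega_n$.

The function $J$ is strongly convex in its first component. Hence every $\zeta\in\Omega_n$ with first component $x$ satisfies

$$J(\zeta)\ge J(\zeta_n)+\|x-x_n\|^2.$$

It follows that $x_n$ is uniquely determined and that $\|x_m-x_n\|^2\le J(\zeta_m)-J(\zeta_n)$ for $m\ge n$. The values $J(\zeta_n)$ are nondecreasing and bounded, so $\{x_n\}$ converges strongly. Any weak cluster point of the bounded sequence $\{\zeta_n\}$ lies in every $\Omega_n$. □

**Theorem 4.2.** *Under (A1)–(A3), the sequence generated by Algorithm 3.2 converges strongly to a point of $\Gamma$.*

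**Proof.** We show that the limit $\bar x$ from Lemma 4.1 belongs to $\Gamma$. Along the indices with $j(n)=j$, inequality (5) gives

$$(1-\kappa_j)\|x_n-z_n\|\le2\|x_n-\bar x\|\to0.$$

Therefore $\bar x\in\mathrm{Fix}(S_j)$ by (A2).

Now fix $i$, omit it from the notation, and put $y=A\bar x$. For $r=1/(j+1)$, the mapping

$$b\mapsto T_r^\phi T_r^F\big((1-r)b+ry\big)$$

is a $(1-r)$-contraction. Let $b_r$ be its fixed point, and put $c_r=(1-r)b_r+ry$ and $a_r=T_r^Fc_r$. Each update of $m_j$ satisfies

$$\|m_j^{\rm new}-b_r\|\le(1-r)\|m_j^{\rm old}-b_r\|+r\|Ax_n-y\|.$$

Since $Ax_n\to y$, we have $(c_n,a_n,b_n)\to(c_r,a_r,b_r)$ along the indices with $j(n)=j$. By Lemma 2.4(iii), we may pass to the limit in (4) and obtain

$$\ell_r(y)\le\bar w(b_r-a_r),\qquad\text{where}\quad\ell_r(z):=\langle y-b_r,z-a_r\rangle+\tfrac1r\|a_r-b_r\|^2.\tag{7}$$

Expanding the inner product gives

$$\ell_r(y)=\tfrac12\|y-a_r\|^2+\tfrac12\|y-b_r\|^2+\big(\tfrac1r-\tfrac12\big)\|a_r-b_r\|^2\ge0.\tag{8}$$

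Moreover, $\ell_r(z)=\ell_r(y)+\langle y-b_r,z-y\rangle$, so (6) yields

$$\ell_r(y)+F(z,a_r)+\phi(z,b_r)\le\|y-b_r\|\,\|z-y\|\quad\forall z\in C\cap D.\tag{9}$$

Fix one such $z$. The functions $F(z,\cdot)$ and $\phi(z,\cdot)$ have continuous affine minorants. Thus, for a constant $M$ independent of $r$,

$$\ell_r(y)\le M\big(1+\|y-a_r\|+\|y-b_r\|\big).$$

Together with (8), this shows that $a_r$, $b_r$, and $\ell_r(y)$ are bounded, and then that $a_r-b_r\to0$ in $H$ as $r\to0$.

Lemma 2.4(iii) now gives $\bar w(b_r-a_r)\to0$. By (7) and (8), both $a_r$ and $b_r$ converge to $y$, so $y\in C\cap D$. Taking lower limits in (9), we find

$$F(z,y)+\phi(z,y)\le0\quad\forall z\in C\cap D.$$

Since $F+\phi\in\mathcal E(C\cap D)$, Lemma 2.2(ii) shows that $y\in\mathrm{GEP}(F,\phi)$. □

### 4.2 Necessity of condition (R)

Consider a bounded closed convex set $K$ with $0\in K\subset C\cap D$, and a bounded sequence $\{u_k\}$ in $Y$ such that

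$$K+u_k\subset C,\qquad\|u_k\|\le4^{-k}.$$

We call $(K,\{u_k\})$ an *obstruction* if one of the following holds:

- (a) $u_k=t_kv$ with $t_k>0$ and $-v\notin\operatorname{cone}(C-D)$;
- (b) some $\psi\in Y^*$ vanishes on $K$ and satisfies $\psi(u_k)\ge1$ for all $k$.

**Lemma 4.3.** *Suppose that $C\cap D$ has at least two points and (R) fails. After a common translation, and possibly an interchange of $C$ and $D$, there is an obstruction with $K=[-e,e]$ and $e\ne0$.*

**Proof.** Write $P=\operatorname{cone}(C-D)$. We first construct suitable points $c_k\in C$ converging to some $m\in C\cap D$.

Suppose that the convex cone $P$ is not a subspace, and take any $m\in C\cap D$. There are $c\in C$ and $d\in D$ with

$$(m-c)+(d-m)=d-c\notin P.$$

One of the two summands lies outside $P$. Interchanging $C$ and $D$ replaces $P$ by $-P$, so we may assume that $m-c\notin P$. Put $v=c-m$ and $c_k=m+v/k$.

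Suppose instead that $P=Y$ and $Y$ is not reflexive. Translate so that $0\in C\cap D$. The unit ball $W_0-W_0$ is not weakly compact in $Y$, so we may assume that $C^0$ is not weakly compact in $Y$.

By the Eberlein–Šmulian theorem, some sequence $\{y_k\}\subset C^0$ has no weakly convergent subsequence in $Y$. After passing to a subsequence, $y_k\rightharpoonup m'\in C^0$ in $H$ and $\psi(y_k-m')\ge1$ for some $\psi\in Y^*$. Mazur's lemma lets us replace the $y_k$ by convex combinations that converge to $m'$ strongly in $H$. The inequality is preserved.

Since $-m'\in P$, we can write $-\varepsilon m'=c-d$ with $\varepsilon>0$, $c\in C$, and $d\in D$. Then

$$c_k:=\frac{\varepsilon y_k+c}{1+\varepsilon}\to m:=\frac d{1+\varepsilon}\in C\cap D.$$

The differences $c_k-m$ are bounded in $Y$, and $\inf_k\psi(c_k-m)>0$.

In either case, choose distinct $p,p'\in C\cap D$ and set

$$K=\tfrac12m+\tfrac12[p,p'],\qquad u_k=\tfrac12(c_k-m).$$

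Then $K+u_k\subset C$. Translate so that $K=[-e,e]$, and pass to a subsequence with $\|u_k\|\le4^{-k}$. In the first case, (a) holds.

In the second case, replace $\psi$ by $\psi-\psi(e)\langle e,\cdot\rangle/\|e\|^2$. This functional vanishes on $K$, and its values at $u_k$ change by amounts tending to zero. Discarding finitely many terms and rescaling $\psi$ gives (b). □

Let $\mathcal N$ be the set of nondecreasing maps $\nu:\mathbb N\to\mathbb N$, and write $\nu(\infty)=\sup_k\nu(k)$. The next lemma produces problems whose solutions depend on $\nu(\infty)$, although each resolvent evaluation reveals only finitely many values of $\nu$.

**Lemma 4.4.** *Let $(K,\{u_k\})$ be an obstruction. Let $\beta_1\le\beta_2\le\cdots$ be continuous affine functions from $K$ to $[0,1]$ converging uniformly to $\beta_\infty$. There are $g\in\mathcal F(D)$ and functions $f_\nu\in\mathcal F(C)$, $\nu\in\mathcal N$, with the following properties.*

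(i) *$\operatorname{argmin}(f_\nu+g)=\operatorname{argmin}_K\beta_{\nu(\infty)}$.*

(ii) *For all $\nu$, $r>0$, and $x\in H$, there is $k$ such that $\operatorname{prox}_{rf_{\nu'}}x=\operatorname{prox}_{rf_\nu}x$ whenever $\nu'$ agrees with $\nu$ on $\{1,\dots,k\}$.*

**Proof.** Give $Y$ the norm with unit ball $U=W_0-W_0$.

In case (a), put $g=0$ on $D$ and $L=1$. In case (b), put $g=3\|\psi\|_{Y^*}\operatorname{dist}_Y(\cdot,K)$ on $D$. This function is finite and convex. It is lower semicontinuous in $H$ because the sets $K+tU$ are weakly compact. In this case, use Lemma 2.4(i) to choose $L\ge1$ with $3|\psi(c)|\le L(1+\|c\|^2)$ on $C$.

Suppose that a point $x\in D$ has a representation

$$x=(1-\delta)\Big(z+\sum_k\lambda_ku_k\Big)+\delta c,\qquad z\in K,\ c\in C,\ \lambda\in\Delta,\ \delta\in[0,1].\tag{10}$$

We claim that

$$3(1-\delta)\sum_k\lambda_k\le g(x)+\delta L(1+\|c\|^2).\tag{11}$$

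In case (a), we have $x=c'+tv$ with $c'\in C$ and $t=(1-\delta)\sum_k\lambda_kt_k$. Then $-tv\in C-D$, which forces $t=0$, so the left side of (11) vanishes. In case (b), the series in (10) converges in $Y$. Applying $\psi$ and using $3\psi(x)\le g(x)$ proves (11).

Define

$$q(c)=2+L(1+\|c\|^2)\quad(c\in C),\qquad\theta_k(z+u_k)=\beta_{\nu(k)}(z)-2^{-k}\quad(z\in K),$$

with value $+\infty$ elsewhere. Let $f_\nu$ be the largest lower semicontinuous convex minorant of $q$ and all the $\theta_k$. It equals $+\infty$ outside $C$ and lies between $-1$ and $q$ on $C$. Hence $f_\nu\in\mathcal F(C)$.

(i) Write $\beta=\beta_{\nu(\infty)}$. Since $u_k\to0$, lower semicontinuity gives $f_\nu\le\beta$ on $K$, where $g=0$.

For a lower bound, put $\eta_k=2^{-k}+\sup_K(\beta-\beta_{\nu(k)})$. Then $\eta_k\le2$ and $\eta_k\to0$. The set

$$E=\Big\{\Big(z+\sum_k\lambda_ku_k,\ \beta(z)-\sum_k\lambda_k\eta_k\Big):z\in K,\ \lambda\in\Delta\Big\}$$

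is convex and weakly compact, being the sum of the graph of $\beta$ and the closed convex hull of a null sequence.

The convex set $E'=\operatorname{conv}(E\cup\operatorname{epi}q)+(\{0\}\times\mathbb R_+)$ is closed. To see this, consider a convergent sequence

$$(1-\delta_n)e_n+\delta_n(c_n,s_n)+(0,\tau_n),$$

where $e_n\in E$, $s_n\ge q(c_n)$, and $\tau_n\ge0$. The nonnegative numbers $\delta_ns_n$ and $\tau_n$ are bounded. We may assume that they converge, that $\delta_n\to\delta$, and that $e_n$ converges weakly in $E$. If $\delta>0$, then $(c_n,s_n)$ has a weak cluster point in $\operatorname{epi}q$. If $\delta=0$, boundedness of $\delta_n\|c_n\|^2$ gives $\delta_nc_n\to0$. In both cases the limit belongs to $E'$.

The set $E'$ contains the epigraphs of $q$ and of every $\theta_k$, so it contains that of $f_\nu$. Each $x\in C\cap D$ therefore has a representation (10) with

$$f_\nu(x)\ge(1-\delta)\Big(\beta(z)-2\sum_k\lambda_k\Big)+\delta q(c).$$

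By (11),

$$f_\nu(x)+g(x)\ge(1-\delta)\Big(\beta(z)+\sum_k\lambda_k\Big)+2\delta.$$

Since $\beta\le1$, the right side is at least $\min_K\beta$. Equality requires $\delta=0$, $\lambda=0$, and $x=z\in\operatorname{argmin}_K\beta$. Together with $f_\nu+g\le\beta$ on $K$, this proves (i).

(ii) The Fenchel conjugates satisfy $f_\nu^*=\max\{q^*,\sup_k\theta_k^*\}$, where

$$\theta_k^*(y)=\max_{z\in K}\big(\langle y,z\rangle-\beta_{\nu(k)}(z)\big)+\langle y,u_k\rangle+2^{-k}.$$

The first term is nonincreasing in $k$. Consequently,

$$\theta_{k+1}^*(y)-\theta_k^*(y)\le2\cdot4^{-k}\|y\|-2^{-k-1}\le0\quad\text{if }\|y\|\le2^{k-2}.$$

On the ball of radius $2^{k-2}$, the function $f_\nu^*$ thus depends only on $\nu(1),\dots,\nu(k)$.

Finally, $a=\operatorname{prox}_{rf_\nu}x$ is equivalent to $a\in\partial f_\nu^*((x-a)/r)$, and this is a local condition on $f_\nu^*$. Any $k$ with $\|x-a\|/r<2^{k-2}$ has the required property. □

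We state the switching argument with an extra parameter $\xi$, which is needed only in Section 5. Consider problems indexed by $\omega=(\nu,\xi)\in\mathcal N\times\{0,1\}^{\mathbb N}$. An *initial segment* of $\omega$ consists of the first $k$ entries of both sequences. It *determines* an answer if all its extensions give that answer.

**Lemma 4.5.** *Suppose that, for each query, the answer on $\omega=(\nu,\xi)$ is determined by an initial segment of $\omega$, except possibly for one sequence $\xi$ depending on the query. Let $V_1,V_2,\ldots\subset H$. Suppose that the outputs of a deterministic method eventually lie in $V_j$ whenever $\nu(\infty)=j<\infty$. Then, for some $\omega$ with $\nu(\infty)=\infty$, there are $n_1<n_2<\cdots$ such that $x_{n_j}\in V_j$ for all $j$.*

**Proof.** Start with the empty segment $\sigma_0$ and $n_0=0$. Suppose that $\sigma_{j-1}$ determines the first $n_{j-1}$ answers and that its $\nu$-entries are less than $j$. Continue $\nu$ with the constant value $j$.

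Whenever a segment determines the first $n$ answers, it also fixes the next query. Choose a continuation of $\xi$ that is not exceptional for this query. Some strictly longer segment then determines $n+1$ answers.

Repeating this indefinitely gives a problem with $\nu(\infty)=j$ on which every finite part of the run is determined by an initial segment. On this problem, choose $n_j>n_{j-1}$ with $x_{n_j}\in V_j$. Let $\sigma_j$ be an initial segment, strictly longer than $\sigma_{j-1}$, that determines the first $n_j$ answers.

The union of the segments $\sigma_j$ is the required $\omega$. □

**Proof of Theorem 3.1.** Theorem 4.2, with $N=0$ and $S_jx=\{x\}$, shows that (i) implies (ii). Clearly, (ii) implies (iii).

Assume that (iii) holds and (R) fails. Take the obstruction from Lemma 4.3, and define

$$\beta_j(se)=1-2^{-j-1}\big(3+(-1)^js\big),\qquad s\in[-1,1].\tag{12}$$

Since $1-2^{1-j}\le\beta_j\le1-2^{-j}$, these functions increase uniformly to $1$. The unique minimizer of $\beta_j$ is $(-1)^je$.

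Apply the method in (iii) to the pairs $(f_\nu,g)$ of Lemma 4.4, which do not depend on $\xi$. The hypotheses of Lemma 4.5 hold with

$$V_j=\{x:(-1)^j\langle x,e\rangle>\|e\|^2/2\}.$$

We obtain a problem whose solution set is $K$ and on which $\langle x_n,e\rangle$ does not converge. This contradicts (iii). □

**Remark 4.6.** Randomization does not change Theorem 3.1. Suppose that (R) fails and that a method with measurable random choices satisfies (iii) almost surely on each problem. At stage $j$, continue $\nu$ with the value $j$. Choose $n_j>n_{j-1}$, and then a longer initial segment, so that with probability at least $1-2^{-j}$ we have $x_{n_j}\in V_j$ and the segment determines the first $n_j$ answers. This is possible because the proof of Lemma 4.4(ii) gives a sufficient length as a measurable function of the query and its answer. By the Borel–Cantelli lemma, the method diverges almost surely on the resulting problem.

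## 5 Application

### 5.1 Convex minimization in Euclidean spaces

**Corollary 5.1.** *Let $C,D\subset\mathbb R^d$ be closed convex sets with at least two common points. Some splitting method converges to a minimizer of $f+g$ for all solvable pairs in $\mathcal F(C)\times\mathcal F(D)$ if and only if $\operatorname{ri}C\cap\operatorname{ri}D\ne\emptyset$.*

**Proof.** In finite dimensions, (R) means that $\operatorname{cone}(C-D)$ is a subspace. This is equivalent to $0\in\operatorname{ri}(C-D)=\operatorname{ri}C-\operatorname{ri}D$ [11]. □

The standard methods use the same rule for all domains. For such methods, even complete local information does not help. A *local query* returns the germ of $f$ or $g$ at a chosen point. In particular, it reveals the value and the whole subdifferential there.

**Theorem 5.2.** *Consider all pairs $f,g$ of proper lower semicontinuous convex functions on $\mathbb R^2$ whose domains are intersecting compact rectangles. No deterministic method that receives only answers to proximal and local queries converges to a minimizer of $f+g$ for every such pair.*

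**Proof.** For $\xi\in\{0,1\}^{\mathbb N}$, let $h=\sum_i\xi_i10^{-i}$, with partial sums $h_k$. Then $0\le3^k(h-h_k)\le2^{-k-1}$. Regard (12) as defining functions of $s$. On $[-1,1]^2$, put

$$f(s,t)=\sup_k\big[\beta_{\nu(k)}(s)-2^{-k}-3^k(t-h_k)\big],\qquad g(s,t)=\sup_k\big[-2^{-k}+3^k(t-h_k)\big],$$

and let both functions be $+\infty$ elsewhere. Their domains are $[-1,1]\times[h,1]$ and $[-1,1]\times[-1,h]$. On the common edge, $f(s,h)=\beta_{\nu(\infty)}(s)$ and $g(s,h)=0$.

Let $\rho(\varepsilon)=\inf_k(2^{-k-1}+3^k\varepsilon)$. For small $\varepsilon>0$,

$$f(s,h+\varepsilon)\le f(s,h)-\rho(\varepsilon),\qquad g(s,h-\varepsilon)\le g(s,h)-\rho(\varepsilon).$$

Since $\rho(\varepsilon)/\varepsilon\to\infty$ as $\varepsilon\downarrow0$, neither function has a subgradient on the common edge. Hence no proximal query returns a point of that edge.

Now take a point $(s_0,t_0)$ with $t_0\ne h$. On a small neighborhood of it within the square, the terms of one supremum tend to $+\infty$, and those of the other tend to $-\infty$. This is uniform over all extensions of a sufficiently long initial segment of $(\nu,\xi)$. The first terms are at least $-4$, so the finite supremum involves only a bounded number of terms. Both germs at $(s_0,t_0)$ are therefore determined by an initial segment.

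A proximal point is characterized by the germ at that point, so every proximal answer is determined by an initial segment. The same holds for a local query unless $h=t_0$, which happens for at most one $\xi$.

If the method always converged to a minimizer, Lemma 4.5 with $V_j=\{(s,t):(-1)^js>1/2\}$ would give a pair on which it diverges. □

### 5.2 Problems with a unique solution

The divergent instances constructed above have a segment of solutions. In infinite dimensions, uniqueness need not restore strong convergence.

**Theorem 5.3.** *Let $C=D$ be bounded, closed, convex, symmetric about the origin, and noncompact, and suppose that (R) fails. No splitting method converges strongly to the minimizer for all $f,g\in\mathcal F(C)$ such that $f+g$ has exactly one minimizer.*

**Proof.** Here $\operatorname{cone}(C-C)=Y$, and $C$ is the unit ball of an equivalent norm on $Y$. Lemma 4.3 therefore supplies $\psi\in Y^*$ and a bounded sequence $\{u_k\}$ in $Y$ with $\|u_k\|\le4^{-k}$ and $\psi(u_k)\ge1$. After scaling $u_k$ down and $\psi$ up, we may assume that $u_k\in\frac12C$.

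Choose $y_n\in C$ with $\|y_n-y_m\|\ge\gamma>0$ for $n\ne m$. Let $Z$ be a closed subspace of finite codimension in $Y$, and let $\Pi$ be a bounded finite-rank projection with kernel $Z$. There are $n\ne m$ for which $\|\Pi(y_n-y_m)\|_Y$ is as small as we wish. For a suitable such pair, the point

$$z=\tfrac16(I-\Pi)(y_n-y_m)$$

lies in $Z\cap\frac12C$ and satisfies $\|z\|\ge\gamma/12$.

Applying this repeatedly, we obtain mutually orthogonal vectors $z_j\in\frac12C\cap\ker\psi$ with $\|z_j\|\ge\gamma/12$. The set $K=\{\sum_it_iz_i:t\in\Delta\}$ is a closed convex subset of $\frac12C$. These series converge in $Y$, so $\psi$ vanishes on $K$. Thus $(K,\{u_k\})$ is an obstruction.

Define

$$\beta_j\Big(\sum_it_iz_i\Big)=\frac12+\frac14\Big(\sum_i2^{-i}t_i-2^{1-j}(1+t_j)\Big).$$

These are continuous affine functions with values in $[0,1]$, and they increase uniformly to a limit $\beta_\infty$. The unique minimizer of $\beta_j$ is $z_j$, and that of $\beta_\infty$ is $0$. Every problem given by Lemma 4.4 is therefore uniquely solvable.

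Suppose that a method converged strongly to the solution on all of them. Lemma 4.5 with $V_j=\{x:\|x\|>\gamma/24\}$ would then give a problem with solution $0$ on which $x_n\not\to0$, a contradiction. □

## 6 Examples

**Example 6.1.** For $C=D$, the set $\operatorname{cone}(C-C)$ is always a subspace, so only reflexivity matters. Theorem 3.1 gives the following classification.

| Common domain | Space $Y$ | $Y$ closed in $H$ | Method for all solvable GEPs |
|---|---|---|---|
| Positive cone of $\ell_2$ | $\ell_2$ | Yes | Exists |
| Unit ball of $\ell_p$ in $\ell_2$, $1<p<2$ | $\ell_p$ | No | Exists |
| Unit ball of $\ell_1$ in $\ell_2$ | $\ell_1$ | No | Does not exist |
| Unit ball of $L^p(0,1)$ in $L^2(0,1)$, $2<p<\infty$ | $L^p$ | No | Exists |
| Unit ball of $L^\infty(0,1)$ in $L^2(0,1)$ | $L^\infty$ | No | Does not exist |
| Unit ball of $W^{1,2}(0,1)$ in $L^2(0,1)$ | $W^{1,2}$ | No | Exists |
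| Hilbert cube $\prod_k[-1/k,1/k]$ in $\ell_2$ | Isomorphic to $\ell_\infty$ | No | Does not exist |

Only the first row satisfies the closedness condition of [14]. Theorem 5.3 applies to the balls of $\ell_1$ and $L^\infty$.

On the Hilbert cube, which is compact, the bifunctions of our construction satisfy all of Assumption 2.9 in [5]. Under that assumption alone, the resolvent of the sum used in [5] therefore cannot be replaced by separate resolvents, however the iteration is redesigned.

**Example 6.2.** Let $C=D$ be the unit ball of $\ell_p$ in $H=\ell_2$, where $1<p<2$. Choose $w\in\ell_{p/(p-1)}\setminus\ell_2$. On $C$, the functional $w$ is a uniform limit of its finite truncations, so it is continuous there. Put

$$F(x,y)=w(y-x),\qquad\phi(x,y)=\|y\|^2-\|x\|^2-w(y-x).$$

Both bifunctions belong to $\mathcal E(C)$, and $\mathrm{GEP}(F,\phi)=\{0\}$.

A multiplier $v\in H$ as in (3) would satisfy $w(y)\ge\langle v,y\rangle$ on $C$. By symmetry, this forces $w=v\in\ell_2$, which is false. The convergence theorems based on (3) therefore do not apply. Algorithm 3.2, with $N=0$ and $S_jx=\{x\}$, converges strongly to $0$.

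## 7 Conclusion

For closed convex domains with at least two common points, condition (R) characterizes when all solvable GEPs under Assumption 2.1 can be solved from separate resolvents. It is strictly weaker than the Attouch–Brezis condition in infinite dimensions and reduces to the relative interior condition in finite dimensions. Together with (A2) and (A3), it also gives a strongly convergent splitting algorithm for the SGEPMOS with common fixed point constraints.

The necessity statements concern convergence of the iterates on a whole class of problems. They do not exclude convergence on individual instances or weaker guarantees such as convergence of function values. We claim no rate of convergence for Algorithm 3.2.
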